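\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\Tmax}{T_{\max}^{(m)}}
\newcommand{\Tavg}{T_{\avg}^{(m)}}

\title{Generalized Random Access for Linear Codes\\ of Large Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized random access problem for DNA storage, the columns of a $k\times n$ generator matrix are sampled at random until $m$ requested information symbols can be recovered. Gruica, Petrillo and Zullo use systematic MDS encoders as a benchmark, and give examples in dimension three that beat it for $m=1,2$. We ask how much minimum distance must be given up to beat this benchmark. Fix $m$ and a rate $0<R<1$, and let $n\to\infty$. For $m\le2$ and over large fields, there are encoders of relative distance arbitrarily close to the Singleton value $1-R$ that save $\Omega(n)$ expected samples on every request. For every $m\ge3$ this is impossible. Above an explicit relative distance smaller than $1-R$, no linear encoder over any finite field, systematic or not, saves more than $o(n)$ samples on average. When the field may grow, the critical relative distance is positive for every $m$. As $m\to\infty$ it equals $\rho^{m+O(\log m)}$, where $\rho=(1-R)^{(1-R)/R}$, and so does the largest saving, divided by $n$, without a distance constraint. For systematic encoders over large fields with Singleton defect at most $s$, where $1\le s\le\sigma k$ and $\sigma$ is a small constant, the best average saving is $\Theta(s)$ for $m\le2$ and at most $e^{-\Omega(n)}$ for $m\ge3$.
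\end{abstract}

\medskip
\noindent\textbf{Keywords.} DNA storage; random access; minimum distance; MDS codes; pyramid codes.

\medskip
\noindent\textbf{MSC 2020.} 94B05, 94B65, 05B35, 60C05.

\section{Introduction}

A DNA storage system returns its encoded strands in random order, so the cost of retrieving part of the data is the number of reads needed before that part can be decoded. The random access problem of \cite{BSGY} asks for linear encoders that make this number small in expectation. For one requested symbol, uncoded storage and systematic MDS encoders both need $k$ reads, and several constructions need fewer \cite{BSGY,GBRY,BEGGTY,WY}. The same code, however, must also protect the data against lost and corrupted strands.

Gruica, Petrillo and Zullo \cite{GPZ} extended the problem to requests of $m$ symbols. They proved a general lower bound and studied the value $M_{n,k}(m)$ of systematic MDS encoders. In dimension three they observed that balanced quasi-arcs beat this value for one symbol, beat it slightly for two in examples, and lose for three. They proposed studying the model together with error correction.

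The purpose of this paper is to carry this out at a fixed rate $R$. In dimension three the change at $m=3$ has a simple reason, since three symbols are the whole message. We show that a change at $m=3$ also occurs when $k\to\infty$. Among codes close to the Singleton bound over large fields, systematic MDS encoders are asymptotically optimal if and only if $m\ge3$. The threshold comes from comparing $mR^{m-1}$ with $R+R^2+\dots+R^m$. The first quantity measures what a dependency among the columns gains for the request, and the second measures what it loses by delaying full recovery. The first is larger exactly when $m\le2$.

We then determine, up to a factor polynomial in $m$, the relative distance above which the MDS value cannot be beaten, and the largest saving without any distance constraint. Both decay exponentially in $m$. By comparison, the lower bound of \cite[Theorem~4.3]{GPZ} leaves a gap of order $n/m$ below the MDS value. Our asymptotic lower bounds hold for the average request, over every finite field and without assumptions on the encoder. The matching constructions are systematic and work for the worst request, but they use large fields.

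The closest work on several requested symbols is by Hofmeister, Bitar and Yaakobi \cite{HBY}, who give constructions and bounds for binary fully symmetric matrices under peeling decoding. For one symbol, Bar-Lev, Elishco and Gabrys \cite{BEG} extend the bound of \cite{HBY} to optimal decoding of symmetric ensembles of bounded column weight. These bounds do not involve the minimum distance and do not cover arbitrary encoders. A related tension between partial and complete recovery on the erasure channel is studied in \cite{RP}. To our knowledge, the bound of \cite{GPZ} is the best one previously known for arbitrary encoders and $1<m<k$.

Our main tool is an inequality for the number of recovered symbols. It starts from the Hessian computation by which Dughmi, Roughgarden and Yan \cite{DRY} proved that expected matroid rank is concave under Poisson sampling. The tangent inequality at a basis that follows from this concavity appears in \cite[Lemma~13]{EH}. We sharpen concavity by an integrality argument, which makes the inequality asymptotically exact for systematic MDS encoders. We also use the area theorem \cite{AKB}, and the device of revealing a few random coordinates, as in \cite{CEGHR} and \cite[Lemma~2]{BEG}.

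\paragraph{Organization.}
Section~\ref{sec:model} defines the problem and states the results. Section~\ref{sec:ineq} proves the general inequality, and Section~\ref{sec:lower} derives the lower bounds. Sections~\ref{sec:pyramid} and~\ref{sec:sparse} give the constructions. Section~\ref{sec:defect} treats systematic encoders of small defect. The last section contains a numerical comparison and open questions.

\section{Random access under a distance constraint}\label{sec:model}

An \emph{encoder} is a matrix $G\in\F_q^{k\times n}$ of rank $k$, with columns $g_1,\dots,g_n$. We write $d$ for the minimum distance of its code, and call $n-k+1-d$ its \emph{Singleton defect}. For $I\subseteq[k]$ let $U_I=\langle e_i:i\in I\rangle$. Let $\tau_I(G)$ be the number of independent uniform column samples needed until their span contains $U_I$. As in \cite{GPZ}, $\Tmax(G)$ and $\Tavg(G)$ are the maximum and the average of $\E[\tau_I(G)]$ over all $I$ with $|I|=m$.

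For $u\in[0,1]$, let $S_u$ contain each element of $[n]$ independently with probability $u$, and let $V_u=\langle g_j:j\in S_u\rangle$. By \cite[Lemma~3.1]{GPZ}, each set of $j$ columns that does not recover $I$ contributes $1/\binom{n-1}{j}=n\int_0^1u^j(1-u)^{n-j-1}du$ to $\E[\tau_I(G)]$. Hence
\begin{equation}\label{eq:integral}
\frac{\E[\tau_I(G)]}{n}=\int_0^1\Pr[U_I\not\subseteq V_u]\,\frac{du}{1-u}.
\end{equation}

Throughout, $R\in(0,1)$ is fixed. Put
\[
a_m(u)=1+u+\dots+u^{m-1},\qquad \mu_m=\int_0^Ra_m(u)\,du=\sum_{j=1}^m\frac{R^j}{j}.
\]
By \cite[Theorem~5.1]{GPZ}, a systematic MDS encoder has $\Tmax=\Tavg=M_{n,k}(m)$, where
\[
M_{n,k}(m)=k+\sum_{j=1}^{k-1}\frac{j}{n-j}\left(1-\binom{j-1}{m-1}\Big/\binom{n-1}{m-1}\right).
\]
Thus $M_{n,k}(m)/n\to\mu_m$ when $m$ is fixed, $n\to\infty$ and $k/n\to R$.

\begin{definition}
A \emph{family} is a sequence of encoders with $n\to\infty$ and $k/n\to R$, over finite fields that may vary. Its \emph{relative distance} is $\liminf d/n$. Its \emph{average saving} is $\mu_m-\liminf\Tavg/n$, and its \emph{worst-case saving} is $\mu_m-\liminf\Tmax/n$.

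Let $\Delta_m^{\avg}$ be the supremum of the average savings of all families. Let $\delta_m^{\avg}$ be the supremum of the relative distances of the families with positive average saving. Define $\Delta_m^{\max}$ and $\delta_m^{\max}$ in the same way from the worst-case saving.
\end{definition}

Clearly $\Delta_m^{\max}\le\Delta_m^{\avg}$ and $\delta_m^{\max}\le\delta_m^{\avg}\le1-R$.

\begin{problem}
Determine these quantities. In particular, decide for which $m$ the MDS value can be beaten arbitrarily close to the Singleton bound.
\end{problem}

To state the answer, set
\[
\rho=(1-R)^{(1-R)/R},\qquad \zeta_m=\Bigl(\frac{R\,a_m(R)}{m}\Bigr)^{1/(m-1)}\quad(m\ge2).
\]
For $m\ge3$, the inequality of arithmetic and geometric means gives $Ra_m(R)/m>R^{(m+1)/2}\ge R^{m-1}$. Therefore $R<\zeta_m<1$ for $m\ge3$.

\begin{theorem}\label{thm:main}
Let $0<R<1$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
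\item If $m\le2$, then $\delta_m^{\max}=\delta_m^{\avg}=1-R$.
\item If $m\ge3$, then $0<\delta_m^{\max}\le\delta_m^{\avg}\le1-R-R(\zeta_m-R)<1-R$.
\item As $m\to\infty$, each of $\delta_m^{\max}$, $\delta_m^{\avg}$, $\Delta_m^{\max}$ and $\Delta_m^{\avg}$ equals $\rho^{m+O(\log m)}$, with implied constants depending only on $R$.
\end{enumerate}
\end{theorem}

For systematic encoders the same dichotomy is already visible at defect one. Let $\Sigma_m(n,k,s)$ be the maximum of $M_{n,k}(m)-\Tavg(G)$ over all systematic $k\times n$ encoders of Singleton defect at most $s$, over all finite fields.

\begin{theorem}\label{thm:defect}
Fix $R$ and $m$. There is $\sigma>0$ such that, as $n\to\infty$ and $k/n\to R$, uniformly for $1\le s\le\sigma k$,
\[
\Sigma_m(n,k,s)=\Theta(s)\quad\text{if }m\le2,\qquad\qquad \Sigma_m(n,k,s)\le e^{-\Omega(n)}\quad\text{if }m\ge3.
\]
For $m\ge3$ one may take any $\sigma<\zeta_m-R$.
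\end{theorem}

\section{A general inequality for the recovered symbols}\label{sec:ineq}

For a subspace $W\le\F_q^k$, define
\[
N(W)=k-\dim W,\qquad F(W)=|\{j:g_j\notin W\}|,\qquad Y(W)=|\{i:e_i\notin W\}|.
\]
A proper subspace $W$ extends to a hyperplane by adding $N(W)-1$ columns, and every hyperplane misses at least $d$ columns. Thus
\begin{equation}\label{eq:distance}
F(W)\ge d+N(W)-1\qquad\text{whenever }N(W)>0.
\end{equation}

\subsection{The rank inequality}

\begin{lemma}\label{lem:key}
Let $G$ be any encoder, let $U\le\F_q^k$, let $0<u<1$, and put $W=U+V_u$. For every integer $D\ge1$,
\[
\E[N(W)]+\frac{u}{1-u}\,\E[F(W)-D\,Y(W)]\le k(1-u)^D.
\]
\end{lemma}

\begin{proof}
Suppose that finitely many vectors $v_\alpha$ are selected independently with probabilities $1-e^{-\lambda_\alpha}$, and let $X$ be the span of $U$ and the selected vectors. Conditioning on whether $v_\alpha$ is selected shows that, for any function $\Phi$ on subspaces,
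\begin{equation}\label{eq:derivative}
\frac{\partial}{\partial\lambda_\alpha}\E[\Phi(X)]=\E[\Phi(X+\langle v_\alpha\rangle)-\Phi(X)].
\end{equation}
Apply this to the list $g_1,\dots,g_n,e_1,\dots,e_k$. Let $t=-\ln(1-u)$. For $x\in[0,t]$, give each $g_j$ the parameter $t-x$ and each $e_i$ the parameter $Dx$. Write $c_\alpha=d\lambda_\alpha/dx\in\{-1,D\}$ and $f(x)=\E[N(X)]$.

For a one-dimensional subspace $P$ of $\F_q^k/X$, let $c_P$ be the sum of the $c_\alpha$ for which the image of $v_\alpha$ spans $P$. Two applications of \eqref{eq:derivative} give
\begin{align*}
f'(x)&=-\E\sum_{\alpha}c_\alpha\mathbf 1[v_\alpha\notin X]=-\E\sum_Pc_P,\\
f''(x)&=\E\sum_{\alpha,\alpha'}c_\alpha c_{\alpha'}\mathbf 1[v_\alpha\notin X,\ v_\alpha\in X+\langle v_{\alpha'}\rangle]=\E\sum_Pc_P^2.
\end{align*}
Each $c_P$ is an integer, so $c_P^2\ge-c_P$, and hence $f''\ge f'$. It follows that $f'(x)\ge e^xf'(0)$ and
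\[
f(t)\ge f(0)+(e^t-1)f'(0).
\]
Here $e^t-1=u/(1-u)$, $f(0)=\E[N(W)]$ and $f'(0)=\E[F(W)-DY(W)]$. Finally, $f(t)$ is at most the expected number of unselected vectors $e_i$, which is $k(1-u)^D$.
\end{proof}

\begin{remark}
Convexity of $f$ alone would give the factor $t$ in place of $e^t-1$. For systematic MDS encoders with $U=0$ and $u<R$, we have $N\approx k-un$, $F\approx(1-u)n$ and $Y\approx(1-u)k$. The case $D=1$ of the lemma is then an equality up to $o(n)$, which would fail with the factor $t$.
\end{remark}

\subsection{Limit profiles}

Lemma~\ref{lem:key} controls the mean number of recovered symbols, whereas $\Tavg$ involves its $m$-th moment. Revealing $o(n)$ random coordinates lets us pass from one to the other.

\begin{proposition}\label{prop:profile}
Fix $m$ and a family of relative distance at least $\delta\ge0$. There are a nondecreasing function $z$ and a nonincreasing function $h$, both from $(0,1)$ to $[0,1]$, and a number $\theta\in[R,1]$, such that $h=0$ on $(\theta,1)$ and
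\begin{align}
\liminf\frac{\Tavg}{n}&\ge\int_0^1\frac{1-z(u)^m}{1-u}\,du,\label{eq:P1}\\
\int_0^R\frac{1-h(u)}{u^2}\,du&\le\int_R^1\frac{h(u)}{u^2}\,du,\label{eq:P2}\\
h(u)&\le(1-u)^D+\frac{Du}{1-u}\,(1-z(u))&&(0<u<1,\ D=1,2,\dots),\label{eq:P3}\\
R(1-u)h(u)&\ge u\delta+\max\{R-u,0\}&&(0<u<\theta).\label{eq:P4}
\end{align}
\end{proposition}

\begin{proof}
Pass to a subsequence along which $\Tavg/n$ tends to its lower limit. Let $K$ contain each element of $[k]$ independently with probability $\varepsilon=n^{-1/4}$, and put $W_u=U_K+V_u$. Define
\[
\nu_n(u)=\frac{\E[N(W_u)]}{n},\qquad \varphi_n(u)=\frac{\E[F(W_u)]}{n(1-u)},\qquad z_n(u)=1-\frac{\E[Y(W_u)]}{k}.
\]
The function $z_n$ is nondecreasing. The function $\varphi_n$ is the average over $j$ of $\Pr[g_j\notin W_u\mid j\notin S_u]$, so it is nonincreasing with values in $[0,1]$. By \eqref{eq:derivative} we have $\nu_n'=-\varphi_n$, which is the area theorem. Also $\nu_n(0)\to R$ and $\nu_n(1)=0$.

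By Helly's selection theorem we may assume that $z_n\to z$ and $\varphi_n\to\varphi$ pointwise. Then $\nu_n(u)\to\nu(u)=\int_u^1\varphi$, with $\nu(0)=R$ and $\nu(u)\ge\max\{R-u,0\}$. Let $\theta\ge R$ be the first zero of $\nu$, and set
\[
h(u)=\frac{\nu(u)+u\varphi(u)}{R}=\frac1R\int_0^1\min\{\varphi(v),\varphi(u)\}\,dv.
\]
This function is nonincreasing, takes values in $[0,1]$, and vanishes on $(\theta,1)$. Applying Lemma~\ref{lem:key} with $U=U_K$ and averaging over $K$ gives \eqref{eq:P3}.

The function $(R-\nu(u))/u$ is locally Lipschitz on $(0,1]$, is at most $1$, and equals $R$ at $u=1$. Its derivative is $-R(1-h(u))/u^2$ almost everywhere. Hence
\[
\int_0^1\frac{1-h(u)}{u^2}\,du\le\frac{1-R}{R}=\int_R^1\frac{du}{u^2},
\]
which is \eqref{eq:P2}.

By the Efron--Stein inequality, $N(W_u)$ has variance at most $n+k$. For $u<\theta$ it is therefore positive with probability tending to one. Then \eqref{eq:distance} gives $(1-u)\varphi(u)\ge\delta+\nu(u)$, so $R(1-u)h(u)\ge u\delta+\nu(u)$. This proves \eqref{eq:P4}.

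For \eqref{eq:P1}, consider the function of $S_u$ given by
\[
\Psi=\varepsilon^{-1}\,\E_K[N(V_u)-N(W_u)]=\sum_{i=1}^k\Pr\nolimits_K\bigl[e_i\notin V_u+U_{K\cap[i-1]}\bigr].
\]
The second expression arises by adding the vectors $e_i$, $i\in K$, in order. It shows that $Y(V_u)\ge\Psi$ and $\E[\Psi]\ge k(1-z_n(u))$. By the first expression, adding one element to $S_u$ changes $\Psi$ by at most $1/\varepsilon$, so $\E|\Psi-\E\Psi|\le n^{3/4}$.

Let $Z=k-Y(V_u)$. Then $Z/k\le z_n(u)+|\Psi-\E\Psi|/k$. A uniformly random $m$-set $I$ thus satisfies
\[
\Pr[U_I\subseteq V_u]=\E\Bigl[\tbinom Zm\big/\tbinom km\Bigr]\le\E[(Z/k)^m]\le z_n(u)^m+\frac{m\,n^{3/4}}{k}.
\]
Formula \eqref{eq:integral} and Fatou's lemma now give \eqref{eq:P1}.
\end{proof}

\section{General lower bounds}\label{sec:lower}

Fix $m\ge3$ and a family of relative distance $\delta$, and take $z,h,\theta$ from Proposition~\ref{prop:profile}. Write $y=1-z$ and $a=a_m(R)$. We often omit the argument $u$. Define
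\[
\Lambda(u)=
\begin{cases}
\dfrac{u^m-z^m}{1-u}+\dfrac{R^2a\,(1-h)}{u^2},&u<R,\\[3mm]
\dfrac{1-z^m}{1-u}-\dfrac{R^2a\,h}{u^2},&u\ge R.
\end{cases}
\]
Combining \eqref{eq:P1} with $R^2a$ times \eqref{eq:P2}, we obtain
\begin{equation}\label{eq:lagrange}
\liminf\frac{\Tavg}{n}\ge\mu_m+\int_0^1\Lambda(u)\,du.
\end{equation}
Since $h=0$ on $(\theta,1)$, we have $\Lambda\ge0$ there.

\subsection{Codes near the Singleton bound}

\begin{lemma}\label{lem:small}
If $z(u)\le\zeta_m$, then $\Lambda(u)\ge0$.
\end{lemma}

\begin{proof}
The case $D=1$ of \eqref{eq:P3} reads $1-h\ge u(z-u)/(1-u)$. If $z>u$, then $z^m-u^m\le m\zeta_m^{m-1}(z-u)=Ra(z-u)$. Hence
\[
\frac{z^m-u^m}{1-u}\le\frac{Ra\,(1-h)}{u},
\]
and this is trivially true if $z\le u$. For $u<R$ the claim follows from $R/u\le R^2/u^2$. For $u\ge R$ we get
\[
\frac{1-z^m}{1-u}\ge a_m(u)-a(1-h)\ge ah\ge\frac{R^2a\,h}{u^2}.\qedhere
\]
\end{proof}

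\begin{theorem}\label{thm:singleton}
Let $m\ge3$. Every family of relative distance $\delta\ge1-R-R(\zeta_m-R)$ satisfies
\[
\Tmax\ge\Tavg\ge M_{n,k}(m)-o(n).
\]
\end{theorem}

\begin{proof}
Let $u<\theta$. By \eqref{eq:P4} and the case $D=1$ of \eqref{eq:P3},
\[
Ry\ge\delta+\frac{\max\{R-u,0\}-R(1-u)^2}{u}.
\]
The fraction equals $2R-1-Ru$ for $u\le R$, and $-R(1-u)^2/u$ for $u\ge R$. Its minimum is attained at $u=R$. Hence $Ry\ge\delta-(1-R)^2\ge R(1-\zeta_m)$, that is, $z\le\zeta_m$. By Lemma~\ref{lem:small}, $\Lambda\ge0$ almost everywhere, and \eqref{eq:lagrange} gives the result.
\end{proof}

\subsection{Large requests}

When $z$ is close to $1$, we use \eqref{eq:P3} with large $D$.

\begin{theorem}\label{thm:large}
Let $c=1+1/(1-R)$ and $y_*=\rho^{m-c}$. There is $m_0=m_0(R)$ such that, for $m\ge m_0$,
\[
\delta_m^{\avg}\le\frac{my_*}{R}\qquad\text{and}\qquad\Delta_m^{\avg}\le\frac{my_*}{1-R}.
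\]
\end{theorem}

\begin{proof}
The function
\[
\beta(u)=\frac{1-u}{u}\ln\frac1{1-u}=1-\sum_{j\ge1}\frac{u^j}{j(j+1)}
\]
is decreasing, and $\rho=e^{-\beta(R)}$. Put
\[
\kappa(u)=\min\Bigl\{1,\frac{R^2(1-u)}{u^2(1-R)}\Bigr\},\qquad
\psi(y)=y\Bigl(\frac1{1-R}+\frac{\ln(1/y)}{\beta(R)}\Bigr),\qquad\psi(0)=0.
\]
Note that $\kappa(u)=1$ exactly when $u\le R$. We first show that
\begin{equation}\label{eq:psi}
\kappa h\le\psi(y).
\end{equation}
If $y=0$, let $D\to\infty$ in \eqref{eq:P3}. Otherwise take the least $D\ge1$ with $(1-u)^D\le y$. Then $D\le1+\ln y/\ln(1-u)$, and \eqref{eq:P3} gives
\[
h\le y\Bigl(\frac1{1-u}+\frac{\ln(1/y)}{\beta(u)}\Bigr).
\]
Both $\kappa(u)/(1-u)$ and $\kappa(u)/\beta(u)$ increase on $(0,R]$ and decrease on $[R,1)$. This proves \eqref{eq:psi}.

Next, $\Lambda(u)\ge0$ whenever $1-z^m\ge\kappa h$. For $u\ge R$ this follows from $a\le1/(1-R)$. For $u<R$ it follows from
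\[
z^m-u^m\le z^m(1-u^m)\le(1-h)(1-u)\,a.
\]

We claim that, for large $m$, $\Lambda(u)\ge0$ whenever $y\ge y_*$. By Lemma~\ref{lem:small} we may assume that $y<1-\zeta_m\le\ln(m/R)/(m-1)$. Since $1-z^m\ge my/(1+my)$, by \eqref{eq:psi} it suffices to show that
\[
\frac{m}{1+my}\ge\frac{\psi(y)}{y}.
\]
If $y_*\le y\le m^{-2}$, the left side is at least $m-1$, and the right side is at most $\psi(y_*)/y_*=m-1$. If $y>m^{-2}$, the left side is $\Omega(m/\log m)$ and the right side is $O(\log m)$. The claim follows.

It remains to treat $B=\{u:y(u)<y_*\}$, which is empty or an interval with right endpoint $1$. The function $\psi$ increases on $[0,1/e]$, and $y_*<1/e$ for large $m$. Hence
\begin{equation}\label{eq:onB}
\kappa h<my_*\qquad\text{on }B.
\end{equation}

Suppose that $\delta\ge my_*/R$. For $R^2\le u<\theta$, \eqref{eq:P4} gives $h\ge u\delta/(R(1-u))$, and so $\kappa h\ge R\delta\ge my_*$. Thus $B\subseteq[\theta,1)$ and $\Lambda\ge0$ almost everywhere. By \eqref{eq:lagrange} the average saving is not positive, which proves the first bound.

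For arbitrary $\delta$, on $B\cap(0,R)$ we have $\Lambda\ge-ah\ge-my_*/(1-R)$. For each $v\in B\cap[R,1)$, monotonicity of $h$ and \eqref{eq:onB} give
\[
\int_v^1\Lambda(u)\,du\ge-R^2a\,h(v)\frac{1-v}{v}\ge-\kappa(v)h(v)\ge-my_*.
\]
Therefore $\int_0^1\Lambda\ge-Rmy_*/(1-R)-my_*=-my_*/(1-R)$, which proves the second bound.
\end{proof}

\section{Pyramid encoders}\label{sec:pyramid}

Both constructions end by appending \emph{global columns} to a systematic matrix. Over a large enough field, we choose them one at a time, each outside every proper subspace spanned by earlier columns. Adding $j$ global columns to a set of non-global columns of rank $r$ then gives rank $\min\{k,r+j\}$. In particular, the systematic and global columns together generate an MDS code, so $d$ exceeds the number of global columns.

A set of columns that does not span $\F_q^k$ omits at least $d$ columns. By Markov's inequality,
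\begin{equation}\label{eq:dominate}
\frac{\Pr[V_u\ne\F_q^k]}{1-u}\le\frac nd.
\end{equation}
This justifies dominated convergence in \eqref{eq:integral} when the relative distance is positive.

The next encoders are generic versions of the pyramid codes of Huang, Chen and Li \cite{HCL}.

\begin{definition}
Let $b\ell\le k$ and $\ell\le n-k$, and fix $\ell$ disjoint $b$-subsets of $[k]$. The \emph{pyramid encoder} with parameters $(b,\ell)$ consists of $I_k$, the column $\sum_{i\in C}e_i$ for each of these subsets $C$, and $n-k-\ell$ global columns. A \emph{group} consists of the $b+1$ columns attached to one subset.
\end{definition}

The Singleton defect is at most $\ell$. A set $S$ of columns containing exactly $j$ whole groups has rank $\min\{k,|S|-j\}$.

\begin{theorem}\label{thm:pyramid}
Let $m\le2$. For all sufficiently large $b$, pyramid encoders with $k=b\ell$ form a family of relative distance at least $1-R-R/b$ and positive worst-case saving.
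\end{theorem}

\begin{proof}
Assume that $R(1+1/b)<1$. By the law of large numbers, $\Pr[V_u=\F_q^k]\to1$ if $u-(R/b)u^{b+1}>R$. This condition means $u>u_b$, where $u_b\in(R,1)$ is the unique solution of
\[
u_b-R=(R/b)\,u_b^{b+1}.
\]
From $u_b\le R(1+1/b)$ we get $u_b-R\le4R^{b+2}/b$. Substituting this back gives $u_b-R=(1+o(1))R^{b+2}/b$ as $b\to\infty$.

Each $e_i$ is recovered inside its group with probability $u+(1-u)u^b$. These events are increasing, so Harris's inequality shows that every $m$-set is recovered with probability at least
\[
\bigl(u+(1-u)u^b\bigr)^m\ge u^m+m(1-u)u^{m+b-1}.
\]
By \eqref{eq:integral} and \eqref{eq:dominate},
\[
\limsup\frac{\Tmax}{n}\le\int_0^{u_b}a_m(u)\,du-\frac{mR^{m+b}}{m+b}
=\mu_m-\frac{R^{b+1}}{b}\bigl(mR^{m-1}-Ra_m(R)+o(1)\bigr)
\]
as $b\to\infty$. The difference $mR^{m-1}-Ra_m(R)$ equals $1-R$ for $m=1$ and $R(1-R)$ for $m=2$.
\end{proof}

\section{Encoders with sparse rows}\label{sec:sparse}

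For $m\ge3$ the saving must come from a different source. We let most information symbols occur in few columns. A small fraction of them then occur in no sampled non-global column, and this allows almost all the others to be decoded early. The matching estimate below is a first-moment argument of the kind used for cuckoo hashing \cite{FPSS}.

\begin{proposition}\label{prop:sparse}
Let $D$ be a sufficiently large integer, depending only on $R$. Put $p=(1-R)^{D+1}$ and $\gamma=6\ln D/(RD)$. There is a family of systematic encoders of relative distance at least $\gamma p$ such that, for every $m$,
\[
\limsup\frac{\Tmax}{n}\le\mu_m-p\Bigl((1-4\gamma)Ra_m(R)-\frac mD\Bigr).
\]
\end{proposition}

\begin{proof}
Let $k=\lfloor Rn\rfloor$, $r=n-k-\lceil\gamma pn\rceil$ and $u_0=R-(1-3\gamma)Rp$. The encoder consists of $I_k$, a $k\times r$ matrix $A$, and $\lceil\gamma pn\rceil$ global columns. The global columns ensure the stated distance.

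\emph{The support of $A$.} Call the first $\lfloor(1-\gamma)k\rfloor$ rows \emph{candidates}. Each candidate makes $D$ independent uniform choices of a column of $A$, and is joined to the chosen columns. Given $S_u$, let $E$ be the set of candidates whose systematic column is not sampled, and let $P$ be the set of sampled columns of $A$.

A \emph{circuit} is a minimal subset of $E$ that cannot be matched into $P$. By Hall's theorem, a circuit of size $j$ has exactly $j-1$ neighbours in $P$. After any one element is deleted, the rest are matched onto these neighbours. So each neighbour is joined to at least two elements of the circuit.

Fix $u\in[u_0,1)$ and a candidate $i$, and condition on $i\in E$. Since $p/\gamma$ is small for large $D$, with probability tending to one as $n\to\infty$ we have
\[
|P|\ge(1-\gamma/4)Rr,\qquad |E|\le(1-3\gamma/4)Rr.
\]
Fix such $E$ and $P$, which are independent of the graph. For $2\le j\le|E|$, put
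\[
x_j=1-(1-\gamma/4)R+j/r\le1-\gamma R/2.
\]
To specify a circuit of size $j$ through $i$, choose its other elements, its neighbours in $P$, and two choices landing on each neighbour. All remaining choices must avoid the rest of $P$. The probability that such a circuit exists is therefore at most
\[
\binom{r}{j-1}^2\Bigl(\frac{Dj}{r}\Bigr)^{2(j-1)}x_j^{(D-2)j}\le\bigl((eD)^2x_j^{D-2}\bigr)^j\le2^{-j}.
\]
The last step uses the value of $\gamma$. By dominated convergence, the sum over $j\ge2$ has upper limit at most $2\omega^2$, where
\[
\omega=(eD)^2(1-R+\gamma R/4)^{D-2}=D^{O(1)}p.
\]

For a given graph, let
\[
\xi_i=\int_{u_0}^1\Pr[i\text{ lies in a circuit of size at least }2\mid i\in E]\,du.
\]
By the above, its mean over the graph is at most $2\omega^2+o(1)$. Call a candidate $i$ \emph{sparse} if its $D$ choices are distinct and $\xi_i\le2\omega^2/\gamma$. Call all other rows \emph{dense}.

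By Markov's inequality, the expected number of sparse rows is at least $((1-\gamma)^2-o(1))k$. So there are at least $(1-2\gamma)k$ of them with probability bounded away from zero. The expected number of pairs of candidates with a common neighbour is $O(k)$. For large $n$ we may thus fix a graph with at least $(1-2\gamma)k$ sparse rows and at most $k^{3/2}$ such pairs.

Let each sparse row of $A$ be supported on its $D$ neighbours, and let each dense row have full support. Over a large field, choose the entries so that no minor vanishes unless the support forces it to. The rank of each submatrix is then the size of a maximum matching in its support.

\emph{Recovery of the dense rows.} Let $A_u$ be the submatrix of $A$ whose rows are the unsampled systematic positions and whose columns are $P$. If $e_i\notin V_u$, then some vector $x$ with $x_i\ne0$ is orthogonal to $V_u$. Such an $x$ gives a dependency among the rows of $A_u$.

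Let $u_0<u\le R$. Each sparse row is a zero row of $A_u$ with probability $(1-u)^{D+1}\ge p$. These events are independent for two rows without a common neighbour. By Chebyshev's inequality, with probability tending to one, $|P|$ exceeds the number of nonzero rows of $A_u$ by at least
\[
\bigl(u(1-R-\gamma p)-R(1-u)+(1-2\gamma)Rp-o(1)\bigr)n\ge(u-u_0-o(1))n>0.
\]
A maximum matching of the sparse rows of $A_u$ then extends to all its dense rows. So no dependency involves a dense row, and $e_i\in V_u$ for every dense $i$. By monotonicity, this last event has probability tending to one for every $u>u_0$.

\emph{The expectation.} On that event, every $x$ as above is supported on sparse rows. An unrecovered $i$ then lies in a minimal dependent set of sparse rows of $A_u$, which is a circuit. The set $\{i\}$ is a circuit with probability $(1-u)^{D+1}$. For $u\le u_0$ we use only the systematic columns, which give $\Pr[U_I\subseteq V_u]\ge u^m$. By \eqref{eq:integral}, \eqref{eq:dominate} and a union bound over $i\in I$,
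\[
\limsup\frac{\Tmax}{n}\le\int_0^{u_0}a_m(u)\,du+m\Bigl(\frac{(1-u_0)^{D+1}}{D+1}+\frac{2\omega^2}{\gamma}\Bigr).
\]
The expression in parentheses is at most $p/(D+1)+D^{O(1)}p^2\le p/D$. Finally,
\[
\int_{u_0}^Ra_m(u)\,du\ge(R-u_0)\frac{1-R^m}{1-u_0}\ge(1-4\gamma)Rp\,a_m(R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:pyramid} by letting $b\to\infty$. The upper bound in (ii) is Theorem~\ref{thm:singleton}. Positivity follows from Proposition~\ref{prop:sparse} with $D$ large in terms of $m$ and $R$.

The upper bounds in (iii) are Theorem~\ref{thm:large}. For the lower bounds, take
\[
D=\Bigl\lceil\frac{m(1-R)+25\ln m}{R}\Bigr\rceil.
\]
Then $p=\rho^{m+O(\log m)}$. For large $m$ we have $(1-4\gamma)D\ge m(1-R)/R+2$, and so
\[
(1-4\gamma)D\,Ra_m(R)-m\ge(m+2R)(1-R^m)-m\ge R.
\]
Proposition~\ref{prop:sparse} now gives $\delta_m^{\max}\ge\gamma p$ and $\Delta_m^{\max}\ge Rp/D$.
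\end{proof}

\section{Systematic encoders of small defect}\label{sec:defect}

For systematic encoders, a direct comparison with the MDS value avoids the error term $o(n)$.

\begin{proof}[Proof of Theorem~\ref{thm:defect}]
We take $\sigma<1-R$, so that $R'=R(1+\sigma)<1$. Let $G$ be systematic, of defect at most $s\le\sigma k$. Order its columns uniformly at random, and let $Q_j$ be the set of the first $j$. Let $J$ be the least $j$ for which $Q_j$ spans $\F_q^k$. Let $A_j$ count the systematic columns in $Q_j$, let $Z_j$ count the vectors $e_i$ in its span, and let $X_j$ count the columns outside $Q_j$ that lie in its span.

Put $w(x)=\binom xm/\binom km$. The subset-counting formula gives
\[
\Tavg(G)=\E\sum_{j<J}\frac{n}{n-j}(1-w(Z_j)),\qquad M_{n,k}(m)=\E\sum_{j<k}\frac{n}{n-j}(1-w(A_j)).
\]
Hence $M_{n,k}(m)-\Tavg(G)=\Gamma_+-\Gamma_-$, where
\[
\Gamma_+=\E\sum_{j<J}\frac{n}{n-j}\bigl(w(Z_j)-w(A_j)\bigr),\qquad
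\Gamma_-=\E\sum_{k\le j<J}\frac{n}{n-j}\bigl(1-w(A_j)\bigr).
\]

By \eqref{eq:distance}, we have $J\le k+s$, and $Z_j-A_j\le X_j\le\min\{s,s+k-j\}$ for $j<J$. Counting the columns that fail to increase the rank gives
\[
\E[J-k]=\E\sum_{j<J}\frac{X_j}{n-j}.
\]
Moreover, $w(Z_j)-w(A_j)\le\frac mk(Z_j/k)^{m-1}X_j$. Thus $\Gamma_+\le mns/k$, and $\Sigma_m(n,k,s)=O(s)$ for every $m$.

Fix a small $\varepsilon>0$ and let $n$ be large. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(n)}$ we have $|A_j/k-j/n|\le\varepsilon$ for all $j$. That event contributes $e^{-\Omega(n)}$ to each expectation above. Outside it,
\[
\frac{Z_j}{k}\le\frac kn+\sigma+\varepsilon\quad(j<J),\qquad
\frac{n}{n-j}(1-w(A_j))=a_m(j/n)+O(\varepsilon)\quad(k\le j<J).
\]
Consequently,
\[
\Gamma_+-\Gamma_-\le\Bigl(\frac mR(R+\sigma)^{m-1}-a_m(R)+O(\varepsilon)\Bigr)\E[J-k]+e^{-\Omega(n)}.
\]
If $m\ge3$ and $R+\sigma<\zeta_m$, the coefficient is negative for small $\varepsilon$. This proves the second assertion.

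Now let $m\le2$, and fix $b$ with $\frac{mb}{m+b}R^{m-2}>a_m(R)$. Take $\sigma\le1/b$, and let $G$ be the pyramid encoder with parameters $(b,s)$. Then $J-k$ is the number of whole groups in $Q_{J-1}\subseteq Q_{k+s}$. Hence $\E[J-k]\le s((k+s)/n)^{b+1}$, and
\[
\Gamma_-\le s\bigl(a_m(R')R'^{\,b+1}+O(\varepsilon)\bigr).
\]
Let $L_j\le Z_j-A_j$ count the groups that have exactly one column outside $Q_j$, this column being systematic. Then
\[
\E[L_j]=sb\,\frac{n-j}{n}\bigl((j/n)^b+O(1/n)\bigr).
\]
Outside the exceptional event, $w(Z_j)-w(A_j)\ge\frac mk((j/n)^{m-1}-\varepsilon)L_j$. Summing over $j<k$ gives
\[
\Gamma_+\ge s\Bigl(\frac{mb}{m+b}R^{m+b-1}-O(\varepsilon)\Bigr).
\]
By the choice of $b$, we get $\Gamma_+-\Gamma_-=\Omega(s)$ once $\sigma$ and $\varepsilon$ are small enough.
\end{proof}

\section{Discussion and open questions}

Table~\ref{tab} compares Theorem~\ref{thm:singleton} with the lower bound $L(n,k,m)$ of \cite[Theorem~4.3]{GPZ}, for which
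\[
\frac{L(n,k,m)}{n}\longrightarrow\int_0^R\frac{1-(u/R)^m}{1-u}\,du.
\]
For codes with at least the relative distance in the last column, the second column can be replaced by the third. Systematic MDS encoders show that it can be raised no further.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$m$ & $\lim L(n,k,m)/n$ & $\mu_m$ & Relative distance that excludes a saving\\
\midrule
1 & 0.3069 & 0.5000 & none below $1/2$\\
2 & 0.4206 & 0.6250 & none below $1/2$\\
3 & 0.4813 & 0.6667 & 0.480\\
4 & 0.5195 & 0.6823 & 0.442\\
5 & 0.5458 & 0.6885 & 0.419\\
\bottomrule
\end{tabular}
\caption{Values at rate $R=1/2$. The distances are sufficient, and are rounded up.}
\label{tab}
\end{table}

Theorem~\ref{thm:main}(iii) can also be read in terms of a required relative distance $\delta$. Over large fields and as $\delta\to0$, the largest request size for which the MDS value can be beaten by $\Omega(n)$ is
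\[
\frac{\ln(1/\delta)}{\ln(1/\rho)}+O(\log\log(1/\delta)).
\]

Several questions remain. We have not determined $\delta_m^{\avg}$ exactly for any $m\ge3$, and we do not know whether it equals $\delta_m^{\max}$. We also do not know whether the exponentially small error in Theorem~\ref{thm:defect} holds for non-systematic encoders. Finally, over a fixed field our lower bounds remain valid, but the constructions do not apply, and the critical distance may be smaller.

\end{document}
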